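# EXACT STEIN CONFIDENCE SETS BASED ON RANDOMIZED CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ is drawn from a $d$-variate location family with a known density and finite covariance, and its mean $\theta$ is estimated by shrinkage towards a subspace $\mathbb L$. Iterated bootstrap confidence sets based on this Stein estimator are known to have coverage error $O(n^{-3/2})$ at fixed $\theta\notin\mathbb L$, and to fail at distances of order $n^{-1/2}$ from $\mathbb L$. For roots given by a smooth, coercive loss with a unique nondegenerate minimum, we construct a bounded randomized critical value, consistent off $\mathbb L$, whose coverage error is $O(e^{-An})$ uniformly in $\theta$. If the characteristic function decays polynomially, the error is zero for all $\theta$ and all large $n$. For standard normal data we also obtain a chi-squared pivot for the loss. If $\mathbb L$ has codimension at least three and the shrinkage satisfies an explicit bound, the pivot gives a sphere about the positive-part, or a more strongly truncated, Stein estimator. Its coverage is exact for every $n$ and $\theta$, and its randomized radius never exceeds the classical one.

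*Key words and phrases:* Confidence set, coverage error, parametrix, pivot, randomization, Stein estimator, uniformity.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent $d$-vectors with density $p(x-\theta)$, where $p$ is known and has mean zero and finite covariance matrix $\Sigma$. Let $\mathbb L$ be a subspace of $\mathbb R^d$ of codimension $k\ge1$, and $J$ the projection onto its orthogonal complement. For $c>0$, the generalized Stein estimator is
$$T_{n,S}=\bar X-n^{-1}c\|J\bar X\|^{-2}J\bar X .$$
A Stein confidence set has the form $\{\vartheta:f(n^{1/2}(T_{n,S}-\vartheta))\le\hat x\}$, where $f$ is a given function and $\hat x$ is a data-dependent critical value. The aim is to make its coverage equal to a nominal level $\alpha\in(0,1)$.

Cheung, Lee and Young (2006) obtained $\hat x$ from modified parametric bootstraps. Their most accurate method iterates an extension of the adaptive bootstrap of Beran (1997). Under exponential moments, its coverage error is $O(n^{-3/2})$ at each $\theta\notin\mathbb L$, and $O(\exp(-An^b))$, with $b<1$, on $\mathbb L$. They point out that none of their methods is asymptotically correct when $\|J\theta\|$ is of order $n^{-1/2}$. Namba (2021) gives another pointwise consistent bootstrap. The difficulty is not confined to these schemes, for the distribution of a shrinkage estimator cannot be estimated uniformly consistently: see Leeb and Pötscher (2006), and also Samworth (2003).

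For normal data there is a separate literature, surveyed by Casella and Hwang (2012). Hwang and Casella (1982) showed that recentring the classical sphere at a suitable positive-part estimator raises its coverage. Casella and Hwang (1983), Samworth (2005) and Abeysekera and Kabaila (2017) also reduce the radius, and assess the resulting non-constant coverage numerically. Beran (1995) obtains coverage error $O(d^{-1})$ as $d\to\infty$. Shinozaki (1989) and Tseng and Brown (1997) achieve exact coverage and reduced volume, but with sets that are not spheres about a Stein estimator. Test inversion, in which the critical value depends on $\vartheta$, is likewise exact but gives up the prescribed shape. In testing problems, Moreira and Mourão (2016) construct data-dependent critical values that are exact on a finite grid of nuisance parameter values.

We show that exact coverage does not require an estimate of the distribution of the root, and we give two constructions. The first keeps $T_{n,S}$, with any $c$, and applies to smooth loss functions $f$. Its coverage error is exponentially small uniformly in $\theta$, and is zero for large $n$ under a mild condition on $p$. The second concerns spheres about truncated Stein estimators. It is explicit for normal data and, under a bound on the shrinkage, combines exact coverage at every $\theta$ with a radius no larger than the classical one. We know of no earlier Stein sphere with both properties. Both constructions use one auxiliary uniform variable.

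Section 2 fixes notation and conditions. Sections 3 and 4 present the two constructions, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Stein Estimators and Critical Values

Write $Y=n^{1/2}\bar X$ and $\mu=n^{1/2}\theta$. Let $p_n$ be the density of $Y-\mu$, and $\phi$ that of $Z\sim N_d(0,\Sigma)$. Following Baranchik (1970), we allow a general shrinkage factor $\lambda:(0,\infty)\to(0,\infty)$. We require that
$$\lambda(s)\text{ is nonincreasing},\qquad s^2\lambda(s)\text{ is nondecreasing},\qquad s^2\lambda(s)\le c. \tag{1}$$
Put $\lambda_0=\sup\lambda$ and
$$g(y)=\lambda(\|Jy\|)Jy,\qquad T(y)=y-g(y),\qquad T_{n,\lambda}=n^{-1/2}T(Y),$$
with $g=0$ on $\mathbb L$. The choice $\lambda(s)=c/s^2$ gives $T_{n,S}$. The truncated choice $\lambda(s)=\min(\lambda_0,c/s^2)$ agrees with it when $n\|J\bar X\|^2\ge c/\lambda_0$, and is the positive-part estimator if $\lambda_0=1$.

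By (1), $\lambda$ is locally Lipschitz and $\lambda+s\lambda'=\varsigma\lambda$ almost everywhere, for some $\varsigma=\varsigma(s)\in[-1,1]$. The eigenvalues of $\nabla g$ are $\lambda$, $\varsigma\lambda$ and $0$, with multiplicities $k-1$, $1$ and $d-k$. Also $\|g\|^2\le c\lambda$. Thus $g$ is bounded and Lipschitz if $\lambda_0\le1$.

We take $f\ge0$, and specify a critical value by a Borel function $S(y,x)\in[0,1]$ that is nonincreasing and left-continuous in $x\ge0$. With $U$ uniform on $(0,1)$ and independent of the data, set
$$\hat x=\sup\{x\ge0:S(Y,x)\ge U\},\qquad \mathcal E(\hat x)=\{\vartheta:f(n^{1/2}(T_{n,\lambda}-\vartheta))\le\hat x\},$$
where $\sup\emptyset=-1$. Then
$$\mathbb P\{\theta\in\mathcal E(\hat x)\}=\int p_n(y-\mu)\,S\big(y,f(T(y)-\mu)\big)\,dy. \tag{2}$$

Let $G$ be the distribution function of $f(Z)$. Let $H_n$ be that of $f(n^{1/2}(T_{n,S}-\theta))$ when $\theta\in\mathbb L$, and $H$ its weak limit. We refer to the following conditions.

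(C1) $f$ is infinitely differentiable, and each derivative grows at most polynomially; $f(0)=0<f(z)$ for $z\ne0$; the Hessian at $0$ is positive definite; $f(z)\to\infty$ as $\|z\|\to\infty$; and each set $\{f=x\}$ is Lebesgue null.

(C2) The characteristic function of $p$ satisfies $|\hat p(\xi)|=O(\|\xi\|^{-b})$ as $\|\xi\|\to\infty$, for some $b>0$.

Condition (C1) covers spherical and ellipsoidal sets. Condition (C2) holds, for example, for every density of bounded variation. It is needed only to pass from exponentially small error to zero error.

## 3. First Approach: Correction by Small Sets

In this section the estimator is $T_{n,S}$, and $c$, $\mathbb L$, $\Sigma$ and $\alpha$ are arbitrary.

### 3.1. Uniform version

We start from a rule that slightly undercovers, and make up the deficit by reporting a small set in some of the cases where the rule would report an empty one. The probability of doing so solves an integral equation, which we treat by the parametrix method of Levi (1907).

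**Theorem 1.** *Assume* (C1). *There are constants $A>0$, $\bar x$ and $n_0$, and critical values $\hat x_n\le\bar x$, such that*

(i) $\sup_{\theta\in\mathbb R^d}|\mathbb P\{\theta\in\mathcal E(\hat x_n)\}-\alpha|=O(e^{-An})$;

(ii) *if* (C2) *holds, then $\mathbb P\{\theta\in\mathcal E(\hat x_n)\}=\alpha$ for all $\theta\in\mathbb R^d$ and $n\ge n_0$;*

(iii) *$\mathbb P\{\hat x_n=G^{-1}(\alpha)\}\to1$ along any sequence $\theta_n$ with $n^{1/2}\|J\theta_n\|\to\infty$.*

Parts (i) and (ii) include the regime in which the bootstrap methods fail. The bound $\bar x$ and part (iii) exclude the trivial exact rule, which chooses at random between $\mathbb R^d$ and the empty set. However, $\bar x$ may be large, and Theorem 1 does not assert that the set is competitive in size near $\mathbb L$. Size is treated in Section 4.

### 3.2. Adaptive version

One may instead insist on the oracle critical value on $\mathbb L$, as the adaptive bootstrap does. Let $a_n\to\infty$ with $a_n=o(n^{1/2})$. Set $\tilde x_n=H_n^{-1}(\alpha)$ if $n^{1/2}\|JT_{n,S}\|\le a_n/2$, and $\tilde x_n=\hat x_n$ otherwise.

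**Corollary 1.** *Assume* (C1). *Then*

(i) *if $J\theta=0$, the coverage of $\mathcal E(\tilde x_n)$ equals $\alpha$ for all large $n$, and $\mathbb P\{\tilde x_n=H_n^{-1}(\alpha)\}\to1$;*

(ii) *uniformly over $n^{1/2}\|J\theta\|\ge a_n$, the coverage is $\alpha+O(e^{-An})$ and $\mathbb P\{\tilde x_n=G^{-1}(\alpha)\}\to1$. Under* (C2), *the coverage equals $\alpha$ throughout this region for all large $n$.*

At each fixed $\theta$, this set has the same limiting critical value as the iterated adaptive bootstrap set. For roots satisfying (C1), both error terms in Theorem 5 of Cheung, Lee and Young (2006) are thereby reduced, and two moments replace their exponential moments.

## 4. Second Approach: A Chi-Squared Pivot

We now take $\Sigma=I$ and $f(z)=\|z\|^2$. A general known $\Sigma$ is handled by standardizing the data before shrinking. Define $r>0$ by $\mathbb P(\chi^2_d\le r^2)=\alpha$, so that the classical sphere has radius $n^{-1/2}r$.

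### 4.1. Normal version

For any bounded Lipschitz $g:\mathbb R^d\to\mathbb R^d$, and almost every $y$, define
$$P_y(z)=e^{(1-z)\|g(y)\|^2/2}\det\{I-(1-z)\nabla g(y)\}=\sum_{j\ge0}\pi_j(y)z^j,$$
$$F_y(x)=\sum_{j\ge0}\pi_j(y)\,\mathbb P(\chi^2_{2j}\le x),$$
where $\chi^2_0=0$. The weights $\pi_j(y)$ sum to one, but some may be negative.

**Theorem 2.** *Let $Y\sim N_d(\mu,I)$ and let $g$ be bounded and Lipschitz. Then, for all $\mu$ and $x$,*
$$\mathbb E\,F_Y\big(x-\|Y-g(Y)-\mu\|^2\big)=\mathbb P(\chi^2_d\le x). \tag{3}$$

Taking first moments in (3) recovers the unbiased risk estimate of Stein (1981). Second-moment identities are given there and by Bellec and Zhang (2021), whereas (3) concerns the whole distribution of the loss. Its proof is a Gaussian change of variables of the kind studied by Ramer (1974).

For the estimators of Section 2, with $s=\|Jy\|$ and $\lambda=\lambda(s)$,
$$P_y(z)=e^{s^2\lambda^2(1-z)/2}\{1-\lambda(1-z)\}^{k-1}\{1-\varsigma\lambda(1-z)\}. \tag{4}$$
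For the positive-part estimator, $\varsigma=1$ if $s^2<c$ and $\varsigma=-1$ if $s^2>c$. Coverage at level $\alpha$ involves $F_y$ only on $[0,r^2]$, and there it can behave as a distribution function despite the negative weights.

**Theorem 3.** *Let $p$ be standard normal, $k\ge3$ and $0<c<2(k-2)$. Let $\lambda$ satisfy* (1) *with $\lambda_0\le1$, and put $\gamma=(k-2-c/2)/k$. Assume that*
$$\text{(a)}\quad c\le\frac{k\{4(k-2)-r^2\}}{4k+r^2}\qquad\text{or}\qquad\text{(b)}\quad \lambda_0r^2\le\gamma^2(2+k\gamma^2).$$
*Then $F_y$ is nondecreasing on $[0,r^2]$, with values in $[0,1]$. Draw $\Lambda\in[0,r^2]\cup\{\infty\}$ so that $\mathbb P(\Lambda\le x\mid Y)=F_Y(x)$ for $0\le x\le r^2$. For every $n\ge1$ and $\theta\in\mathbb R^d$,*

(i) *$\mathbb P\{n\|T_{n,\lambda}-\theta\|^2+\Lambda\le x\}=\mathbb P(\chi^2_d\le x)$ for all $x\le r^2$;*

(ii) *the sphere $\{\vartheta:n\|T_{n,\lambda}-\vartheta\|^2\le r^2-\Lambda\}$ has coverage exactly $\alpha$. It is never larger than the classical sphere, and has strictly smaller expected volume.*

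Condition (a) admits the positive-part estimator. For $\alpha=0.95$ and $d=k=10,20,50,100$, it allows $c=2.3,\ 7.2,\ 23.2,\ 51.0$, respectively. Condition (b) admits every level and every $c<2(k-2)$, provided that the shrinkage factor is truncated at a small enough $\lambda_0$.

The pivot also converts a saving in risk into a saving in radius.

**Corollary 2.** *Under the conditions of Theorem* 3,
$$\mathbb E(r^2-\Lambda)_+\le n\,\mathbb E\|T_{n,\lambda}-\theta\|^2+\mathbb E(r^2-\chi^2_d)_+ .$$
*In particular, let $d\to\infty$ with $\alpha$ and $d-k$ fixed, and use the positive-part estimator with equality in* (a). *For $\theta\in\mathbb L$, the expected squared radius is at most $4/25+o(1)$ times the classical one.*

### 4.2. Non-normal version

Applying the correction of Section 3 to these spheres removes the assumption of normality.

**Theorem 4.** *Let $p$ be any density with mean zero and covariance $I$. Let $k$, $c$ and $\lambda$ be as in Theorem* 3, *with strict inequality in* (a) *or* (b). *There are constants $\delta_n\to0$ and critical values $\hat x_n\le r^2+\delta_n$ for which conclusions* (i) *and* (ii) *of Theorem* 1 *hold. Uniformly in $\theta$, $\mathbb E(\hat x_n)_+$ differs by $o(1)$ from the value of $\mathbb E(r^2-\Lambda)_+$ for normal data with the same $n$ and $\theta$.*

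## 5. Scope of the Results

Corollary 1 omits a shrinking neighbourhood of $\mathbb L$, and a standard contiguity argument shows that in general it must. Let $p$ be normal, and suppose that a critical value converges in probability to $H^{-1}(\alpha)$ at some $\theta_0\in\mathbb L$. It then does so at $\theta_0+n^{-1/2}\nu$, where the coverage tends to $\mathbb P\{f(T(\nu+Z)-\nu)\le H^{-1}(\alpha)\}$. As $\|J\nu\|\to\infty$ this tends to $G(H^{-1}(\alpha))$. Unless that number happens to be $\alpha$, consistency on $\mathbb L$ is incompatible with uniformly correct coverage.

The range of $c$ in Theorem 3 cannot be extended beyond $2(k-2)$. Take $\lambda=\min(\lambda_0,c/s^2)$ with $c>2(k-2)$, so that $\gamma<0$. For large $\|Jy\|$, (4) gives $F_y(x)=1-k\gamma\lambda e^{-x/2}+O(\lambda^2)>1$ on $[0,r^2]$. By (3), even the sphere with the full classical radius then undercovers when $\|J\mu\|$ is large.

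Our sets are randomized and may be empty. In Theorem 3 the departure from the classical radius is rare away from $\mathbb L$, since
$$\mathbb P(\Lambda>0\mid Y)=1-P_Y(0)\le kc/\|JY\|^2 .$$
In Theorems 1 and 4, $U$ can be replaced by a rapidly oscillating function of $\bar X$ while retaining the bound on $\hat x_n$ and the uniform error $O(e^{-An})$: see Section A.6. We do not claim zero error without randomization.

Condition (C1) is more restrictive than the smoothness condition of Cheung, Lee and Young (2006), and excludes linear roots. Theorem 3 does not cover the positive-part estimator with $c=k-2$; that value of $c$ requires the stronger truncation in (b). The constants in Theorems 1 and 4 are not explicit.

## A. Appendix

Throughout, $m=2d$, $\beta$ is a multi-index, and $C$ is a generic constant.

### A.1. Two lemmas

**Lemma 1.** *There are real functions $q_n\in C^m(\mathbb R^d)$ and $A>0$ such that*
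$$\varepsilon_n:=n^{-1}+\max_{|\beta|\le m}\sup|\partial^\beta(q_n-\phi)|\to0,\qquad \int_{\|z\|\le D}|p_n-q_n|=O(e^{-An})$$
*for each fixed $D$. Under* (C2) *one may take $q_n=p_n$ for large $n$.*

*Proof.* Choose $a,\delta>0$ with $|\hat p(\xi)|\le e^{-a\|\xi\|^2}$ for $\|\xi\|\le\delta$. Since $p$ is a density, $\varrho=\sup_{\|\xi\|\ge\delta}|\hat p(\xi)|<1$. Let $q_n$ be the inverse Fourier transform of $\hat p(n^{-1/2}\xi)^n1\{\|\xi\|\le\delta n^{1/2}\}$. Dominated convergence gives $\varepsilon_n\to0$.

Write $p=u+v$ with $u,v\ge0$, $u$ bounded, and $b=\int v$ so small that $\varrho+2b<1$. In the binomial expansion of $(u+v)^{*n}$, the terms with at most one factor $u$ have total mass at most $(n+1)b^{n-1}$. The Fourier transform of the remaining sum is therefore within $(n+1)b^{n-1}$ of $\hat p^n$. For $\|\xi\|>\delta$ it is also bounded by $n^2|\hat u|^2(\varrho+2b)^{n-2}$, and $\hat u\in L^2$. After rescaling, the remaining sum is thus uniformly within $O(e^{-An})$ of $q_n$. This proves the second assertion.

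Under (C2), $\|\xi\|^m|\hat p|^l$ is integrable for some $l$. Hence, for $n\ge l$, the derivatives of $p_n-q_n$ of order at most $m$ are uniformly $O(n^{(m+d)/2}\varrho^{n-l})$, and $q_n$ may be replaced by $p_n$. ∎

We make this replacement whenever (C2) holds. Define
$$\mathcal C_nS(\mu)=\int q_n(y-\mu)\,S\big(y,f(T(y)-\mu)\big)\,dy .$$
Suppose that $S$ specifies a critical value, and vanishes whenever $x$ or $\|g(y)\|$ exceeds a fixed constant. The integrand is then supported in a ball $\|y-\mu\|\le D$ of fixed radius. By (2) and Lemma 1, conclusions (i) and (ii) of Theorem 1 follow once $\mathcal C_nS\equiv\alpha$ for all large $n$.

**Lemma 2.** *Assume* (C1) *and* (1), *and fix $x_0>0$. There are $C_0$ and $n_1$ with the following property. Let $n\ge n_1$, and let $\psi\in C^m(\mathbb R^d)$ be positive with $|\partial^\beta\psi|\le\psi$ for $|\beta|\le m$. Then there is a Borel function $S^\circ(y,x)$, continuous and nonincreasing in $x\ge0$, and zero if $x\ge x_0$ or $\|g(y)\|^2>c$, such that*
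$$0\le S^\circ(y,x)\le C_0\psi(y),\qquad \mathcal C_nS^\circ=\psi .$$

*Proof. Step 1.* Fix $M$. Consider Borel functions $a(t,z)$, of class $C^m$ in $z$, with $a(t,0)=1$ and $|\partial_z^\beta a|\le M$ for $|\beta|\le m$ and $f(z)\le x_0$. We construct a bounded, continuous, nonincreasing $\kappa\ge0$, zero on $[x_0,\infty)$, such that for every such $a$ the equation
$$\int w(t)\,a(t,t-\mu)\,\kappa(f(t-\mu))\,dt=1\qquad(\mu\in\mathbb R^d) \tag{5}$$
has a Borel solution with $0\le w\le2$.

For this step only, change coordinates linearly so that $f(z)=\|z\|^2+O(\|z\|^3)$. The constant Jacobian is absorbed in $\kappa$. Let $\Pi(du)=u^{d-1}e^{-u}du/(d-1)!$ on $(0,\infty)$, and
$$B(x)=\int(4\pi u)^{-d/2}e^{-\|x\|^2/(4u)}\,\Pi(du).$$
The Fourier transform of $B$ is $(1+\|\xi\|^2)^{-d}$. Hence $(1-\Delta)^dB=\delta_0$, where $\Delta$ is the Laplacian and $\delta_0$ the unit mass at $0$. Also $\|\partial^\beta B\|_1\le C\int u^{-|\beta|/2}\Pi(du)<\infty$ for $|\beta|<m$.

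Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[x_0,\infty)$. For $0<\rho\le1$, put
$$\kappa(x)=\chi(x)\int(4\pi u\rho^2)^{-d/2}e^{-x/(4u\rho^2)}\,\Pi(du),\qquad B_\rho(x)=\rho^d\kappa(f(\rho x)).$$
Then
$$B_\rho(x)-B(x)=\int(4\pi u)^{-d/2}D_{\rho\sqrt u}(x/\sqrt u)\,\Pi(du),$$
where $D_s(y)=\chi(f(sy))e^{-f(sy)/(4s^2)}-e^{-\|y\|^2/4}$.

We claim that $\|\partial^\beta D_s\|_1\le Cs(1+s)^m$ for $|\beta|\le m$. Let $s\le1$. On the support of $\chi(f(sy))$ we have $f(sy)/s^2\ge\|y\|^2/C$. By Taylor's theorem, the derivatives of $f(sy)/s^2-\|y\|^2$ of orders $0,\ldots,m$ are $O(s(1+\|y\|)^3)$ there. The same bound holds everywhere for the derivatives of $\chi(f(sy))-1$. Thus $|\partial^\beta D_s(y)|\le Cs\,e^{-\|y\|^2/C}$. For $s>1$, the first term of $D_s$ is a function of $sy$ with uniformly bounded support and derivatives. The claim follows in both cases, and so
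$$\|\partial^\beta(B_\rho-B)\|_1\le C\rho\int u^{(1-|\beta|)/2}(1+\sqrt u)^m\,\Pi(du)\le C\rho\qquad(|\beta|\le m).$$

By Leibniz's rule,
$$(1-\Delta)^d\{a(t,\rho x)B_\rho(x)\}=a(t,\rho x)(1-\Delta)^dB_\rho+\sum_{|\beta|<m}c_\beta(t,x)\,\partial^\beta B_\rho ,$$
where $|c_\beta|\le CM\rho$ on the support of $B_\rho$. Since $a(t,0)=1$, the right side is $\delta_0+E_t$, where $|E_t|\le\bar E$ for a function $\bar E$ that is independent of $t$ and $a$ and satisfies $\|\bar E\|_1\le CM\rho$.

Fix $\rho$ so that $\|\bar E\|_1\le1/2$. The operator $\mathcal Kw(\mu)=\rho^{-d}\int w(t)E_t((t-\mu)/\rho)\,dt$ has norm at most $1/2$ on bounded Borel functions. Hence $w=\sum_{j\ge0}(-\mathcal K)^j1$ satisfies $|w-1|\le1$ and $w+\mathcal Kw=1$. The left side $\Phi$ of (5) is bounded and continuous, and $(1-\rho^2\Delta)^d\Phi=w+\mathcal Kw=1$ in the sense of distributions. Taking Fourier transforms in $(1-\rho^2\Delta)^d(\Phi-1)=0$ gives $\Phi=1$.

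*Step 2.* Let $\Omega=\{y:Jy\ne0,\ \lambda(\|Jy\|)<1\}$. On the interval where $\lambda<1$, the function $s(1-\lambda(s))$ increases strictly from $0$ to $\infty$. So $T$ is a locally Lipschitz bijection from $\Omega$ onto $\{t:Jt\ne0\}$, with Jacobian
$$j(y)=(1-\lambda)^{k-1}(1-\varsigma\lambda)\in(0,2].$$
Write its inverse as $t+v(t)$. Then $v(T(y))=g(y)$ and $\|v\|^2\le c$.

For $n\ge n_1$, $q_n\ge\phi/2$ on the ball of radius $c^{1/2}$. Also $\psi(t)\le e^{\sqrt d\|z\|}\psi(t-z)$ for all $t$ and $z$. Therefore
$$a(t,z)=\frac{\psi(t)\,q_n(v(t)+z)}{\psi(t-z)\,q_n(v(t))},$$
taken to be $1$ when $Jt=0$, satisfies the conditions of Step 1 with $M$ independent of $n$ and $\psi$. With $w$ solving (5), set
$$S^\circ(y,x)=1_\Omega(y)\,j(y)\,\frac{w(T(y))\,\psi(T(y))}{q_n(g(y))}\,\kappa(x).$$
This is at most $C_0\psi(y)$. The substitution $t=T(y)$ shows that $\mathcal C_nS^\circ(\mu)$ is $\psi(\mu)$ times the left side of (5). ∎

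### A.2. Proofs of Theorem 1 and Corollary 1

Write $x_\alpha=G^{-1}(\alpha)$. Let $\omega_0:\mathbb R^d\to(0,1]$ be smooth, equal to $1$ on the unit ball and to $1/\|y\|$ for $\|y\|\ge2$. For large $R$ and $n$, put
$$\omega(y)=\varepsilon_n^{1/2}+(1-\varepsilon_n^{1/2})\,\omega_0(Jy/R).$$
With $C$ independent of $R$ and $n$,
$$|\partial^\beta\omega|\le C\omega/R\quad(1\le|\beta|\le m+1),\qquad \omega(y)\le e^{C\|y-\mu\|/R}\omega(\mu). \tag{6}$$
Moreover $\varepsilon_n\le\varepsilon_n^{1/2}\omega$, and $\|J\mu\|^{-1}\le C\omega(\mu)/R$ when $\|J\mu\|\ge R/2$.

Let $h$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $h_R(x)=h(x-\max_{\|z\|\le2R}f(z))$ and
$$S_1(y,x)=\{1-\omega(y)\}1\{x\le x_\alpha\},\qquad S_2(y,x)=\omega(y)1\{\|g(y)\|\le R\}h_R(x).$$
Write $\|u\|_\omega=\max_{|\beta|\le m}\sup|\partial^\beta u|/\omega$. We first show that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\big\{\|\mathcal C_nS_1-\alpha(1-\omega)\|_\omega+\|\mathcal C_nS_2-\omega\|_\omega\big\}=0. \tag{7}$$

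For large $R$, both $\mathcal C_nS_1$ and $1-\omega$ vanish on $\|J\mu\|<3R/4$. On $\|J\mu\|>R/2$, substitute $z=T(y)-\mu$. The function $v$ of Lemma 2 is now
$$v(t)=\frac{2c\,Jt}{\|Jt\|\{\|Jt\|+(\|Jt\|^2+4c)^{1/2}\}},$$
which is $O(\|Jt\|^{-1})$ for $\|Jt\|\ge1$, as is each of its derivatives. With $v$ and $\nabla v$ evaluated at $\mu+z$,
$$\mathcal C_nS_1(\mu)=\int_{f(z)\le x_\alpha}q_n(z+v)\det(I+\nabla v)\{1-\omega(\mu+z+v)\}\,dz .$$
By (6), the integrand differs from $\phi(z)\{1-\omega(\mu)\}$ by $O(\varepsilon_n+\|J\mu\|^{-1}+\omega(\mu)/R)$. The same bound holds for the $\mu$-derivatives of the difference up to order $m$. So the first norm in (7) is $O(\varepsilon_n^{1/2}+R^{-1})$.

Next,
$$\mathcal C_nS_2(\mu)=\int\omega(y)1\{\|g(y)\|\le R\}\,q_n(y-\mu)\,h_R\big(f(y-\mu-g(y))\big)\,dy .$$
We differentiate in $\mu$ with $y$ fixed, and make three successive changes to the integrand, measuring their effect in $\|\cdot\|_\omega$.

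1. Replace $q_n$ by $\phi$. This costs at most $C_R\varepsilon_n^{1/2}$, where $C_R$ does not depend on $n$.
2. Replace $h_R$ by $1$. This matters only where $\|y-\mu\|\ge R$, and there $\|y-\mu-g(y)\|\le2\|y-\mu\|$. By (6) and the polynomial growth in (C1), the cost is at most $C\int_{\|z\|\ge R}e^{C\|z\|}\phi(z)\,dz$.
3. Delete the indicator. This adds the region $\|Jy\|<c/R$, and costs $O(R^{-k})$.

What remains is $\omega*\phi$, and $\|\omega*\phi-\omega\|_\omega=O(R^{-1})$ by (6). This proves (7).

Take $C_0$ from Lemma 2 with $x_0=1$. It does not depend on $R$. Put $\eta=\min\{\alpha,(1-\alpha)/(2C_0)\}$ and
$$\psi=\alpha-\mathcal C_n\{S_1+(\alpha-\eta)S_2\}.$$
By (6) and (7), we can fix $R\ge c^{1/2}$ so that, for all large $n$, $\|\psi-\eta\omega\|_\omega\le\eta/4$ and $|\partial^\beta\omega|\le\omega/4$ for $1\le|\beta|\le m$. Then $3\eta\omega/4\le\psi\le2\eta\omega$ and $|\partial^\beta\psi|\le\psi$ for $|\beta|\le m$. Let $S^\circ$ be given by Lemma 2, and set
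$$S=S_1+(\alpha-\eta)S_2+S^\circ .$$

We have $0\le S\le1-\omega+\alpha\omega+2C_0\eta\omega\le1$, so $S$ specifies a critical value. It vanishes when $x$ or $\|g(y)\|$ exceeds a fixed constant, and $\mathcal C_nS\equiv\alpha$. This gives the bound $\bar x$ and parts (i) and (ii). Finally, $S(y,\cdot)$ has a jump of size $1-\omega(y)$ at $x_\alpha$. Since $\omega(Y)\to0$ in probability when $\|J\mu\|\to\infty$, part (iii) follows. ∎

For Corollary 1, note that $T$ is a local diffeomorphism outside a closed null set. By (C1), $H_n$ is therefore continuous. The sequence $H_n^{-1}(\alpha)$ is bounded, by tightness. Hence there is a $D$ such that coverage by either $\mathcal E(\hat x_n)$ or $\mathcal E(\tilde x_n)$ implies $\|T(Y)-\mu\|\le D$. Let $a_n>2D$.

If $J\mu=0$, the covering event for $\tilde x_n$ is exactly $\{f(T(Y)-\mu)\le H_n^{-1}(\alpha)\}$, which has probability $\alpha$. If $\|J\mu\|\ge a_n$, coverage by either set implies $\|JT(Y)\|>a_n/2$, so the two covering events coincide. The assertions about $\tilde x_n$ itself follow from Theorem 1(iii), since $T(Y)-\mu=O_p(1)$ in both cases. ∎

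### A.3. Proof of Theorem 2

Write $Q=\|Y-g(Y)-\mu\|^2$. Since $g$ and $\nabla g$ are bounded, so is $\sum_j|\pi_j(y)|$. The left side of (3) is thus the distribution function of a finite signed measure on $[0,\infty)$. Its Laplace transform at $\tau/2$ is $\mathbb E\{P_Y((1+\tau)^{-1})e^{-\tau Q/2}\}$.

With $b=\tau/(1+\tau)$,
$$\|y-\mu\|^2+\tau\|y-g(y)-\mu\|^2=(1+\tau)\|y-bg(y)-\mu\|^2+b\|g(y)\|^2 .$$
The transform therefore equals
$$(2\pi)^{-d/2}\int e^{-(1+\tau)\|y-bg(y)-\mu\|^2/2}\det\{I-b\nabla g(y)\}\,dy .$$
For small $\tau>0$, $bg$ is a contraction, so $y\mapsto y-bg(y)$ is a bi-Lipschitz bijection of $\mathbb R^d$ with positive Jacobian. The last display then equals $(1+\tau)^{-d/2}=\mathbb Ee^{-\tau\chi^2_d/2}$. Analytic continuation and uniqueness of Laplace transforms give (3). ∎

### A.4. Proofs of Theorem 3 and Corollary 2

*Reduction to two functions.* Let $P(z)=\sum\pi_lz^l$ be a real entire function with $P(1)=1$. Call it *proper* if $F(x)=\sum\pi_l\mathbb P(\chi^2_{2l}\le x)$ is nondecreasing on $[0,r^2]$, with values in $[0,1]$. Proper functions form a convex set. This set is closed under multiplication by a Poisson generating function, since that convolves $F$ with a probability distribution on $[0,\infty)$.

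Put
$$\Gamma_+(\zeta)=e^{c(1-\zeta)/2}\zeta^k,\qquad \Gamma_-(\zeta)=e^{c(1-\zeta)/2}\zeta^{k-1}(2-\zeta).$$
With $\zeta=1-\lambda+\lambda z$, formula (4) reads
$$P_y(z)=e^{(c-s^2\lambda)\lambda(z-1)/2}\Big\{\frac{1+\varsigma}2\Gamma_+(\zeta)+\frac{1-\varsigma}2\Gamma_-(\zeta)\Big\}.$$
It is therefore enough to show that $\Gamma_\pm(1-\lambda+\lambda z)$ is proper for $0<\lambda\le\lambda_0$.

For any entire $P=\sum\pi_lz^l$ and integer $j$, define
$$[P]_j(t)=\sum_{l\ge\max(0,-j)}\frac{\pi_l\,t^{l+j}}{(l+j)!}.$$
Termwise calculation gives
$$[P]_j'=[P]_{j-1},\qquad [zP]_j=[P]_{j+1},\qquad t[P]_{-1}=[P']_1. \tag{8}$$
When $P(1)=1$, it also gives $F(0)=P(0)$ and
$$\frac{d}{dt}F(2t)=\frac{e^{-t}}{t}\int_0^t[P']_0,\qquad 1-F(2t)=e^{-t}\Big[\frac{1-P}{1-z}\Big]_0(t).$$
For $P(z)=\Gamma_\pm(1-\lambda+\lambda z)$ we have $P(0)\ge0$ and
$$P'(z)=\lambda\Gamma_\pm'(1-\lambda+\lambda z),\qquad\frac{1-P(z)}{1-z}=\int_0^\lambda\Gamma_\pm'(1-\ell+\ell z)\,d\ell .$$
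Using continuity at the endpoints, it suffices to prove that
$$[\Gamma'_\pm(1-\ell+\ell z)]_0(t)\ge0\qquad(0<\ell<\lambda_0,\ \ 0\le t<r^2/2). \tag{9}$$

Fix such an $\ell$. From now on write $\zeta=1-\ell+\ell z$, $V=e^{c(1-\zeta)/2}\zeta^{k-2}$ and $V_j=[V]_j$. Then
$$\Gamma_+'(\zeta)=V\zeta(k-c\zeta/2),\qquad \Gamma_-'(\zeta)=V\{2(k-1)-(k+c)\zeta+c\zeta^2/2\}. \tag{10}$$
The next lemma combines Laguerre's classical inequality with a barrier argument, in the spirit of Marcus, Spielman and Srivastava (2015).

**Lemma 3.** *Let $u>0$ and $\zeta_*=1-\ell+u$, and suppose that*
$$\ell r^2/2\le u^2\{(k-1)/\zeta_*-c/2\}. \tag{11}$$
*Then $V_0>0$, $V_1\ge0$, $V_2\ge0$ and $\ell V_1\le uV_0$ on $[0,r^2/2)$.*

*Proof.* We first show that
$$V_{-1}V_1\le V_0^2,\qquad V_0V_2\le V_1^2. \tag{12}$$
If $P=\prod_{i=1}^N(a_i+b_iz)$ with real coefficients, then $[P]_0=\prod_i(a_i\,d/dt+b_i)\,t^N/N!$. By Rolle's theorem, each factor preserves the property of having only real zeros. A polynomial $q$ with only real zeros satisfies $qq''\le(q')^2$, since $(q'/q)'\le0$ away from those zeros. Now $V$ is a locally uniform limit of products of real linear factors, because $(1-az/N)^N\to e^{-az}$. Applying the inequality to the approximations of $[zV]_0=V_1$ and $[z^2V]_0=V_2$ gives (12).

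At $t=0$ we have $V_1=0<V_0$. Let $t>0$ be the first point, if there is one, at which $\ell V_1=uV_0$. Before that point $uV_1'>\ell V_1$, so $V_1$, $V_0$ and $V_2$ are positive on $(0,t]$. If there is no such point, they are positive on $(0,\infty)$ and we are done.

Put $\rho=u/\ell$. At $t$ we have $V_1=\rho V_0$, so (12) gives $V_{-1}\le V_0/\rho$ and $V_2\le\rho^2V_0$. Since $d(\zeta V)/dz=\ell V(k-1-c\zeta/2)$, the last identity in (8), applied to $\zeta V$, yields
$$t\{(1-\ell)V_{-1}+\ell V_0\}=\ell\Big[(k-1)V_1-\frac c2\{(1-\ell)V_1+\ell V_2\}\Big].$$
The left side is at most $tV_0\zeta_*/\rho$, and the right side is at least $\ell\rho V_0(k-1-c\zeta_*/2)$. Hence $\ell t\ge u^2\{(k-1)/\zeta_*-c/2\}$, and $t\ge r^2/2$ by (11). ∎

*Proof of* (9). All inequalities below are on $[0,r^2/2)$. Whenever (11) holds, Lemma 3 gives $[\zeta V]_0\le\zeta_*V_0$, and (11) itself gives $c\zeta_*/2<k$. Thus $[V(k-c\zeta/2)]_0\ge0$. Multiplication by $\zeta$ preserves this property, because $[\zeta P]_0(t)=(1-\ell)[P]_0(t)+\ell\int_0^t[P]_0$. This settles $\Gamma_+$. It remains to choose $u$ satisfying (11) and to treat $\Gamma_-$.

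*Case* (a). The condition is equivalent to $r^2\le4k\delta$, where $\delta=(k-2-c)/(k+c)$. Take $u=\delta+\ell$, so that $\zeta_*=2(k-1)/(k+c)$. The right side of (11) is $k(\delta+\ell)^2/2\ge2k\delta\ell\ge\ell r^2/2$. Since $[\zeta^2V]_0\ge0$, (10) gives
$$[\Gamma_-'(\zeta)]_0\ge\{2(k-1)-(k+c)\zeta_*\}V_0=0 .$$

*Case* (b). Take $u=\gamma\in(0,1)$. Since $c/2=k-2-k\gamma$,
$$\frac{k-1}{\zeta_*}-\frac c2\ge\frac{k-1}{1+\gamma}-\frac c2=\frac{1+2\gamma+k\gamma^2}{1+\gamma}\ge1+\frac{k\gamma^2}2,$$
so (11) holds. The quadratic in (10) equals
$$(k\gamma+k\ell+c\ell^2/2)-(k+c\ell)\ell z+c\ell^2z^2/2 .$$
Hence
$$[\Gamma_-'(\zeta)]_0\ge\{k\gamma+k\ell-(k+c\ell)\gamma\}V_0=\ell(k-c\gamma)V_0\ge0,$$
because $c\gamma\le2k(1-\gamma)\gamma\le k/2$. This proves (9), so $P_y$ is proper.

*Conclusion.* Let $Q=n\|T_{n,\lambda}-\theta\|^2$. For $x\le r^2$, $\mathbb P(Q+\Lambda\le x)=\mathbb EF_Y(x-Q)$, so part (i) follows from Theorem 2. Taking $x=r^2$ gives exact coverage. Moreover $\Lambda\ge0$, and by (4),
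$$\mathbb P(\Lambda=0\mid Y)=P_Y(0)\le e^{c\lambda/2}(1-\lambda)^{k-2}\le e^{-k\gamma\lambda}<1 .$$
This proves part (ii). ∎

For Corollary 2, use $(r^2-\Lambda)_+\le Q+(r^2-Q-\Lambda)_+$. By part (i), the last term is distributed as $(r^2-\chi^2_d)_+$. As $d\to\infty$ we have $r^2=d+O(d^{1/2})$, so this term has mean $O(d^{1/2})$, and equality in (a) gives $c/d\to3/5$. For $\theta\in\mathbb L$, the loss of the positive-part estimator is at most that of $T_{n,S}$. Hence $\mathbb EQ\le d-2c+c^2/(k-2)=(4/25+o(1))d$. ∎

### A.5. Proof of Theorem 4

Fix $\sigma>0$ so small that (a) or (b) holds with $r^2+2\sigma$ in place of $r^2$. By Theorem 3, $F_y$ is nondecreasing on $[0,r^2+2\sigma]$, with values in $[0,1]$. Let $\xi$ have a smooth density $\varphi$ supported in $[r^2+\sigma,r^2+2\sigma]$. Put $\alpha_\sigma=\mathbb EG(\xi)>\alpha$ and
$$S_\sigma(y,x)=\mathbb EF_y(\xi-x)=\int_0^{r^2+2\sigma}F_y(t)\varphi(t+x)\,dt\qquad(x\ge0).$$
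This function specifies a critical value bounded by $r^2+2\sigma$, and each of its $x$-derivatives is bounded uniformly in $y$.

By Theorem 2, the corresponding coverage for normal data is identically $\alpha_\sigma$. Therefore
$$\mathcal C_nS_\sigma(\mu)-\alpha_\sigma=\int(q_n-\phi)(y-\mu)\,S_\sigma(y,\|T(y)-\mu\|^2)\,dy .$$
Since $g$ is bounded, the integrand is supported in a ball of fixed radius about $\mu$. For fixed $\sigma$, the integral and its derivatives up to order $m$ are thus uniformly $O(\varepsilon_n)$.

Let $b_n=(\alpha-\varepsilon_n^{1/2})/\alpha_\sigma$ and $\psi=\alpha-b_n\mathcal C_nS_\sigma$. Then $\psi-\varepsilon_n^{1/2}$ and its derivatives up to order $m$ are $O(\varepsilon_n)$. For large $n$, Lemma 2 applies with $x_0=r^2$, and $S=b_nS_\sigma+S^\circ$ satisfies
$$0\le S\le\alpha/\alpha_\sigma+2C_0\varepsilon_n^{1/2}\le1,\qquad\mathcal C_nS\equiv\alpha .$$
This holds for all $n\ge n(\sigma)$. Let $\sigma=\sigma_n\to0$ so slowly that $n\ge n(\sigma_n)$ for large $n$. The coverage assertions follow, with $\delta_n=2\sigma_n$.

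Finally $b_n\to1$, so $\int_0^\infty S(y,x)\,dx=\int_0^{r^2}F_y(t)\,dt+o(1)$ uniformly in $y$. These integrals are the conditional means of $(\hat x_n)_+$ and $(r^2-\Lambda)_+$ given $Y=y$. They are bounded, and $\|p_n-\phi\|_1\to0$ by Lemma 1, since both functions are densities. This proves the last assertion. ∎

### A.6. Removal of the auxiliary variable

Fix $n$, take $S$ from Section A.2 or A.5, and put $s_\mu(y)=S(y,f(T(y)-\mu))$. If $\mu_j\to\mu$, then $s_{\mu_j}\to s_\mu$ almost everywhere. Indeed, the only discontinuity of $S$ in $x$ occurs in Section A.2, at $x_\alpha$, and it corresponds to a null set of $y$.

Let $I$ be a unit cube, and $U_M(y)$ the fractional part of $My_1$. For integrable $u\ge0$ and measurable $s$ with values in $[0,1]$,
$$\int_Iu\,1\{U_M\le s\}\to\int_Ius\qquad(M\to\infty).$$
For simple $s$ this is the averaging property of periodic functions, and the general case follows by bounding $s$ above and below by simple functions. Egorov's theorem and the $L^1$-continuity of translation then give
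$$\int_Ip_n(y-\mu_j)\big[1\{U_{M_j}(y)\le s_{\mu_j}(y)\}-s_{\mu_j}(y)\big]\,dy\to0$$
whenever $\mu_j\to\mu$ and $M_j\to\infty$. The integral vanishes outside a compact set of $\mu$, so the convergence as $M\to\infty$ is uniform in $\mu$.

Partition $\mathbb R^d$ into unit cubes. Each $s_\mu$ is supported in a bounded number of them. Replacing $U$ by $U_M(Y)$, with $M$ chosen large enough on each cube, therefore changes the coverage by at most $e^{-n}$, uniformly in $\theta$. ∎

## References

Abeysekera, W. and Kabaila, P. (2017). Optimized recentered confidence spheres for the multivariate normal mean. *Electron. J. Statist.* **11**, 1798-1826.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41**, 642-645.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

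Beran, R. J. (1995). Stein confidence sets and the bootstrap. *Statist. Sinica* **5**, 109-127.

Beran, R. J. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49**, 1-24.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. *J. Amer. Statist. Assoc.* **78**, 688-698.

Casella, G. and Hwang, J. T. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27**, 51-60.

Cheung, K. Y., Lee, S. M. S. and Young, G. A. (2006). Stein confidence sets based on non-iterated and iterated parametric bootstraps. *Statist. Sinica* **16**, 45-75.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10**, 868-881.

Leeb, H. and Pötscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* **22**, 69-97.

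Levi, E. E. (1907). Sulle equazioni lineari totalmente ellittiche alle derivate parziali. *Rend. Circ. Mat. Palermo* **24**, 275-317.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison-Singer problem. *Ann. of Math.* **182**, 327-350.

Moreira, M. J. and Mourão, R. (2016). A critical value function approach, with an application to persistent time-series. arXiv:1606.03496.

Namba, A. (2021). Bootstrapping the Stein-rule estimators. *J. Quant. Econ.* **19** (Suppl. 1), 219-237.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166-187.

Samworth, R. (2003). A note on methods of restoring consistency to the bootstrap. *Biometrika* **90**, 985-990.

Samworth, R. (2005). Small confidence sets for the mean of a spherically symmetric distribution. *J. Roy. Statist. Soc. Ser. B* **67**, 343-361.

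Shinozaki, N. (1989). Improved confidence sets for the mean of a multivariate normal distribution. *Ann. Inst. Statist. Math.* **41**, 331-346.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. *Ann. Statist.* **25**, 2228-2258.
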